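\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Simple Proof of the Logit-Bias Reward Gap via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen language model can be steered by adding one fixed vector to its logits.
Cohen et al.\ (2026) proved a lower bound on the reward gained in this way when the vector is close to the ideal, prefix-dependent correction.
Their proof uses a Hessian bound for the softmax, the chain rule for relative entropy, Pinsker's inequality, and Gr\"onwall's inequality along a path of tilted distributions.
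We prove the same theorem, with the same hypotheses and constants, in about a page and directly from the definitions.
The gain term follows from comparing a concave function with a chord.
The error term follows from adding up the conditional variances of one bounded martingale.
The proof needs no auxiliary lemma, information-theoretic inequality, matrix estimate, or differential inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who reaches a language model only through an API can often still shift its logits by a vector of their choice.
\citet{cohen2026} propose learning such a vector from rollouts.
Their main theorem says when it helps.
Suppose that rewards lie in $[0,R]$ and that, at each of $T$ decoding steps, the vector is within $\varepsilon$ of the correction prescribed by KL-regularized reinforcement learning with strength $\tau$.
Then the expected reward rises by at least
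\[
  \frac{V_0}{R}\bigl(1-e^{-R/\tau}\bigr)-R\,\varepsilon\sqrt{T/8},
\]
where $V_0$ is the average variance of the reward under the base model.

This conclusion involves only means and a variance.
Its proof, however, passes through relative entropy for the second term, and through the third moments of a continuous family of distributions for the first.

\begin{center}
  \textit{Do first and second moments suffice to prove the reward gap bound?}
\end{center}

They do, with no loss in the constants.
We keep the plan of \citet{cohen2026}, which compares both the base model and the biased model with the KL-regularized optimum, and we replace the argument for each comparison.

\paragraph{Contributions.}
First, we bound the cost of using a fixed bias by the second moment of a posterior probability.
This replaces the softmax--KL lemma, the chain rule and Pinsker's inequality.
Second, we obtain the gain of the optimum by taking the expectation of one pointwise inequality.
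This replaces the tilting path, three derivatives of its log-partition function, Gr\"onwall's inequality and an integration.
Appendix~\ref{app:proof} contains the whole proof.

\section{Related work}
\label{sec:related}

\paragraph{Logit bias and KL-regularized objectives.}
The setting, Definition~\ref{def:fact} and Theorem~\ref{thm:gap} are due to \citet[Definition~3 and Theorem~4]{cohen2026}, and theirs is the only earlier proof of the theorem that we know.
The exponential form of the KL-regularized optimum is standard~\citep{korbak2022,rafailov2023}.
We use that form as a definition and never need its optimality.

\paragraph{Means under exponential tilting.}
The differential inequality behind the original gain bound is an instance of generalized self-concordance~\citep{bach2010,liu2024}.
\citet{paes2026} express the gain exactly as a covariance under the base model.
\citet{pinelis2011} proves sharp \emph{upper} bounds on a tilted mean in terms of the variance, by replacing the ratio that defines this mean with an expression of the form $\E[(X-k)e^{sX}]$ and bounding the integrand by a quadratic.
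Quadratic comparisons of this kind are also familiar from \citet{bennett1962}.
Our gain bound is closest to Pinelis's method.
We use the same linearization for a lower bound, and observe that a chord supplies the required quadratic, so there is no extremal problem to solve.

\paragraph{Comparing sequential processes.}
Under approximate factorization, each next-token log-likelihood ratio ranges over a short interval.
In differential privacy this is called the bounded-range condition, and its composition has been analyzed through Hoeffding-type exponential moment bounds~\citep{durfee2019,dong2020}.
We instead follow the martingale of posteriors, a classical device from repeated games with incomplete information~\citep{aumann1995,neyman2012}.
Its terminal second moment is half the triangular discrimination, which is well known to control total variation through Cauchy--Schwarz~\citep{topsoe2000}.
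Bounding a variance by the squared half-range is Popoviciu's inequality.
None of these devices is new, and we derive what we need from each where it is used.

\section{Preliminaries}
\label{sec:prelim}

Let $\V$ be a finite vocabulary, $T$ a horizon, and $\rho$ a distribution on a set $\mathcal X$ of prompts.
We write $h$ for a prefix and $hy$ for that prefix followed by the token $y$.
The model assigns logits $\ell(x,h)\in\mathbb R^{|\V|}$ to each prompt and prefix.
A bias $\delta\in\mathbb R^{|\V|}$ determines a policy and a law on trajectories,
\begin{equation}\label{eq:policy}
  \pi_\delta(y\mid x,h):=\frac{e^{\ell_y(x,h)+\delta(y)}}{\sum_{y'\in\V}e^{\ell_{y'}(x,h)+\delta(y')}},
  \qquad
  p_\delta(y_{1:T}\mid x):=\prod_{t=1}^T\pi_\delta(y_t\mid x,y_{1:t-1}).
\end{equation}
The base model is the case $\delta=0$.
For any trajectory law $q$, we let $q(h\mid x)$ be the probability that the trajectory begins with $h$.
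The value of $q$ for a reward $r:\mathcal X\times\V^T\to\mathbb R$ is
$J(q):=\E_{x\sim\rho}\,\E_{Y\sim q(\cdot\mid x)}[r(x,Y)]$.

\paragraph{Tilted law and soft value.}
For $\tau>0$, the KL-regularized optimum is the tilted law
\begin{equation}\label{eq:tilt}
  p^\star_\tau(y_{1:T}\mid x):=\frac{p_0(y_{1:T}\mid x)\,e^{r(x,y_{1:T})/\tau}}{Z(x)},
\end{equation}
where $Z(x)$ is the normalizing constant.
The \emph{soft value} of the token $y$ after the prefix $h$ is
\[
  Z(x,h,y):=\E_{Y\sim p_0(\cdot\mid x)}\bigl[e^{r(x,Y)/\tau}\bigm| Y\text{ begins with }hy\bigr].
\]
Summing \eqref{eq:tilt} over the trajectories that begin with $hy$ gives
\begin{equation}\label{eq:marginal}
  p^\star_\tau(hy\mid x)=\frac{p_0(h\mid x)}{Z(x)}\;\pi_0(y\mid x,h)\,Z(x,h,y).
\end{equation}

\section{Method}
\label{sec:method}

Each half of the proof rests on the choice of one random variable.

\paragraph{Track the posterior.}
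Toss a fair coin to decide whether $p^\star_\tau$ or the biased model writes the completion, and reveal the tokens one at a time.
Let $M_t$ be the difference between the posterior probabilities of the two sources after $t$ tokens.
Unlike the log-likelihood ratio, $M_t$ has no drift, so its second moment is a sum of one-step variances.
The difference between the two expected rewards is linear in $M_T$, so this second moment controls it.

\paragraph{Center at the tilted mean.}
Let $U$ be the mean reward under $p^\star_\tau$ minus the realized reward.
Under the base model, the mean of $U$ is the gain that we want to bound, its second moment is at least the reward variance, and $Ue^{-U/\tau}$ has mean zero.
It is therefore enough to compare the functions $u-ue^{-u/\tau}$ and $u^2$.
The normalizer $Z(x)$ never has to be estimated.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Approximate factorization}

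The hypothesis asks that the log soft values agree with one fixed vector, up to a shift and a small residual.

\begin{definition}[$\varepsilon$-approximate factorization \citep{cohen2026}]\label{def:fact}
We say that $\widehat\delta\in\mathbb R^{|\V|}$ satisfies \emph{$\varepsilon$-approximate factorization} when each prompt $x$ in the support of $\rho$ and each prefix $h$ of length less than $T$ admit a scalar $c$ and a residual vector $\eta$, both depending on $(x,h)$, such that
\[
  \log Z(x,h,\cdot)=\widehat\delta+c\,\mathbf 1+\eta,
  \qquad \|\eta\|_2\le\varepsilon .
\]
\end{definition}

\citet{cohen2026} impose this on the prefixes reachable under $p^\star_\tau$.
That is the same condition, because \eqref{eq:policy} and \eqref{eq:tilt} give every trajectory positive probability.

\subsection{Reward gap bound}

\begin{theorem}[Reward gap \citep{cohen2026}]\label{thm:gap}
Let $R,\tau>0$, let $r$ take values in $[0,R]$, and put
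$V_0:=\E_{x\sim\rho}\bigl[\Var_{Y\sim p_0(\cdot\mid x)}(r(x,Y))\bigr]$.
Every $\widehat\delta$ that satisfies $\varepsilon$-approximate factorization obeys
\[
  J(p_{\widehat\delta})-J(p_0)\;\ge\;\frac{V_0}{R}\bigl(1-e^{-R/\tau}\bigr)-R\,\varepsilon\sqrt{\frac T8}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:proof}, has three steps.
Steps~1 and~2 show that the biased model trails $p^\star_\tau$ by at most the second term.
Step~3 shows that $p^\star_\tau$ leads the base model by at least the first.

\section{Discussion}
\label{sec:discussion}

\paragraph{What has been removed.}
Table~\ref{tab:compare} sets the two proofs side by side.
The original can be shortened on the page by quoting Hoeffding's lemma for its one-token estimate and a self-concordance inequality for its gain estimate.
That moves the calculus into the citations, and it still requires the chain rule and Pinsker's inequality.
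The present proof uses only finite sums, Cauchy--Schwarz, and two facts about functions of one variable: $\tanh$ is $1$-Lipschitz and $1-e^{-u/\tau}$ is concave.

\begin{table}[ht]
  \centering
  \caption{Ingredients of the two proofs of Theorem~\ref{thm:gap}.}
  \label{tab:compare}
  \small
  \begin{tabular}{l>{\raggedright\arraybackslash}p{0.42\linewidth}>{\raggedright\arraybackslash}p{0.28\linewidth}}
    \toprule
    Task & \citet[Appendix~G]{cohen2026} & This paper \\
    \midrule
    One token & Softmax Hessian, Gershgorin's theorem, smoothness bound for a Bregman divergence, identification of that divergence with KL & $\tanh$ is $1$-Lipschitz; variance is at most the squared half-range \\
    \addlinespace
    $T$ tokens & Chain rule for KL & Martingale variances add \\
    \addlinespace
    Passing to rewards & Pinsker's inequality, total variation & Cauchy--Schwarz \\
    \addlinespace
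    Gain of $p^\star_\tau$ & Tilting path, third central moment, Gr\"onwall's inequality, integration & One chord of a concave function \\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{What the proof uses.}
The residual enters only through differences between its coordinates.
If $\max\eta-\min\eta\le\omega_t$ at every prefix of length $t-1$, Step~1 bounds the variance by $\omega_t^2/16$, and the error term becomes $\frac R4(\sum_t\omega_t^2)^{1/2}$.
Theorem~\ref{thm:gap} is the case $\omega_t=\sqrt2\,\varepsilon$.
This dependence on the ranges is the one familiar from bounded-range composition~\citep{durfee2019,dong2020}.

\section{Limitations}
\label{sec:limitations}

Our contribution is the proof, and the scope of the theorem is unchanged.
It concerns bounded rewards and sampled decoding, and its hypothesis must hold at every prefix.
We do not address whether a bias estimated from finitely many rollouts satisfies that hypothesis with a useful $\varepsilon$.

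\section{Conclusion}
\label{sec:conclusion}

Both terms of the reward gap bound are second-moment estimates.
One concerns the reward centered at its tilted mean, and the other concerns the posterior probability of which model wrote the text.
With these two variables the theorem follows from the definitions, with its original constants.

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{aumann1995}
R.~J. Aumann and M.~Maschler, with R.~E. Stearns.
\newblock \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[Bach(2010)]{bach2010}
F.~Bach.
\newblock Self-concordant analysis for logistic regression.
\newblock \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Bennett(1962)]{bennett1962}
G.~Bennett.
\newblock Probability inequalities for the sum of independent random variables.
\newblock \emph{Journal of the American Statistical Association}, 57:33--45, 1962.

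\bibitem[Cohen et~al.(2026)]{cohen2026}
O.~I. Cohen, L.~Shani, A.~Rosenberg, A.~Samanta, T.~Wagner, and Y.~Efroni.
\newblock Frustratingly simple black-box adaptation of language models via logit bias.
\newblock arXiv:2607.22837, 2026.

\bibitem[Dong et~al.(2019)]{dong2020}
J.~Dong, D.~Durfee, and R.~Rogers.
\newblock Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity.
\newblock arXiv:1909.13830, 2019.

\bibitem[Durfee and Rogers(2019)]{durfee2019}
D.~Durfee and R.~Rogers.
\newblock Practical differentially private top-$k$ selection with pay-what-you-get composition.
\newblock arXiv:1905.04273, 2019.

\bibitem[Korbak et~al.(2022)]{korbak2022}
T.~Korbak, E.~Perez, and C.~L. Buckley.
\newblock RL with KL penalties is better viewed as Bayesian inference.
\newblock In \emph{Findings of EMNLP}, 2022.

\bibitem[Liu et~al.(2024)]{liu2024}
S.~Liu, A.~Ayoub, F.~Sentenac, X.~Tan, and C.~Szepesv\'ari.
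\newblock Almost free: Self-concordance in natural exponential families and an application to bandits.
\newblock In \emph{NeurIPS}, 2024.

\bibitem[Monteiro~Paes et~al.(2026)]{paes2026}
L.~Monteiro Paes, N.~Mackraz, B.-J. Theobald, and F.~Danieli.
\newblock Theoretical limits of language model alignment.
\newblock arXiv:2605.07105, 2026.

\bibitem[Neyman(2012)]{neyman2012}
A.~Neyman.
\newblock The maximal variation of martingales of probabilities and repeated games with incomplete information.
\newblock arXiv:1208.3164, 2012.

\bibitem[Pinelis(2011)]{pinelis2011}
I.~Pinelis.
\newblock Exact bounds on the truncated-tilted mean, with applications.
\newblock arXiv:1103.3683, 2011.

\bibitem[Rafailov et~al.(2023)]{rafailov2023}
R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning, and C.~Finn.
\newblock Direct preference optimization: Your language model is secretly a reward model.
\newblock In \emph{NeurIPS}, 2023.

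\bibitem[Tops{\o}e(2000)]{topsoe2000}
F.~Tops{\o}e.
\newblock Some inequalities for information divergence and related measures of discrimination.
\newblock \emph{IEEE Transactions on Information Theory}, 46(4):1602--1609, 2000.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of the reward gap (Theorem~\ref{thm:gap})}
\label{app:proof}

\begin{proof}
Fix a prompt $x$ in the support of $\rho$ and drop it from the notation.
Put $p:=p^\star_\tau$, $q:=p_{\widehat\delta}$ and $\mu:=(p+q)/2$.
For a prefix $h$ of any length from $0$ to $T$, define
\[
  M(h):=\frac{p(h)-q(h)}{p(h)+q(h)}=\tanh\Bigl(\frac12\log\frac{p(h)}{q(h)}\Bigr).
\]

\medskip\noindent\emph{Step 1: One token.}
Fix $h$ of length less than $T$, and let $\eta$ be its residual in Definition~\ref{def:fact}.
By \eqref{eq:marginal} and \eqref{eq:policy}, as functions of $y$,
\[
  p(hy)\propto\pi_0(y\mid h)\,Z(h,y),
  \qquad
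  q(hy)\propto\pi_0(y\mid h)\,e^{\widehat\delta(y)} .
\]
Hence $\log\bigl(p(hy)/q(hy)\bigr)$ equals $\eta(y)$ plus a term that does not depend on $y$.
Since $\tanh$ is $1$-Lipschitz, any two tokens $y,y'$ satisfy
\[
  |M(hy)-M(hy')|\le\frac{|\eta(y)-\eta(y')|}{2}\le\frac{\|\eta\|_2}{\sqrt2}\le\frac{\varepsilon}{\sqrt2}.
\]
The values $M(hy)$ thus lie within $\varepsilon/\sqrt8$ of the midpoint of their range, so their variance under any distribution of $y$ is at most $\varepsilon^2/8$.

\medskip\noindent\emph{Step 2: Cost of the fixed bias.}
Draw $Y\sim\mu$ and set $M_t:=M(Y_{1:t})$, so that $M_0=0$.
Because $\mu M=(p-q)/2$ on every prefix, we have $\sum_y\mu(hy)M(hy)=\mu(h)M(h)$.
Given $Y_{1:t-1}$, the variable $M_t$ therefore has mean $M_{t-1}$, and by Step~1 it has variance at most $\varepsilon^2/8$.
So $\E_\mu[M_t]=0$ and $\E_\mu[M_t^2]\le\E_\mu[M_{t-1}^2]+\varepsilon^2/8$ for $t=1,\dots,T$.
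Using $p-q=2\mu M$ once more, and then Cauchy--Schwarz with $|2r-R|\le R$,
\begin{equation}\label{eq:cost}
  \E_p[r]-\E_q[r]
  =\E_\mu\bigl[(2r-R)M_T\bigr]
  \le R\sqrt{\E_\mu[M_T^2]}
  \le R\,\varepsilon\sqrt{T/8}.
\end{equation}

\medskip\noindent\emph{Step 3: Gain of the tilted law.}
Let $\kappa:=(1-e^{-R/\tau})/R>0$.
The concave function $1-e^{-u/\tau}$ meets the line $\kappa u$ at $u=0$ and $u=R$.
It therefore lies above the line on $[0,R]$ and below it for $u\le0$.
In both cases, multiplying by $u$ gives
\[
  u\bigl(1-e^{-u/\tau}\bigr)\ge\kappa u^2\qquad(u\le R).
\]
Let $U:=\E_p[r]-r$, which is at most $R$.
By \eqref{eq:tilt}, $p_0\,e^{-U/\tau}$ is a constant multiple of $p$, and $\E_p[U]=0$.
Hence $\E_{p_0}[Ue^{-U/\tau}]=0$, and
\begin{equation}\label{eq:gain}
  \E_p[r]-\E_{p_0}[r]
  =\E_{p_0}\bigl[U\bigl(1-e^{-U/\tau}\bigr)\bigr]
  \ge\kappa\,\E_{p_0}[U^2]
  \ge\kappa\Var_{p_0}(r).
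\end{equation}

\medskip\noindent\emph{Combining the bounds.}
Subtract \eqref{eq:cost} from \eqref{eq:gain} and average over $x\sim\rho$:
\[
  J(p_{\widehat\delta})-J(p_0)\ge\kappa V_0-R\,\varepsilon\sqrt{T/8}. \qedhere
\]
\end{proof}

\end{document}
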